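\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dsupp}{d^{\epsilon}_{\mathrm{supp}}(p\,\|\,q)}

\title{Support Sufficiency as Uncovered Mass:\\
A Short Proof of a Domain Adaptation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johansson, Sontag and Ranganath bounded the target risk of a predictor built on
an arbitrary representation by three terms: a weighted source risk, a support
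sufficiency divergence and an excess information loss. We give a shorter proof
of their theorem. The key observation is that their divergence is exactly the
target mass left uncovered by the weighted source density. The theorem then
follows from iterated expectations and one pointwise inequality, with no
auxiliary lemmas, no integration over fibers of the representation and no
covariate shift assumption. The same calculation shows that the divergence term
cannot be reduced, and gives their bound for restricted loss classes.
\end{abstract}

\section{Introduction}

A model trained on the records of one hospital may be deployed in another, where
the patients differ and no outcomes have yet been recorded. This is an instance
of \emph{unsupervised domain adaptation}: labels come from a \emph{source}
distribution, while performance is judged on a \emph{target} distribution. Two
standard responses are to reweight the source data
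\citep{shimodaira2000} and to learn a representation under which the two
distributions look alike \citep{ganin2016}.

The main theorem of \citet[Theorem~2]{johansson2019} connects these approaches.
It applies importance weights in representation space wherever the source
density is large enough, charges a divergence for the remaining region, and adds
a term for label information that the representation discards. Its proof is
elementary, but passes through two lemmas on integrals over fibers of the
representation and a partition of the representation space into three regions.

We ask how much of this work is needed, and make two observations. First, the
target risk minus the information loss, and the weighted source risk, are
integrals of the \emph{same} bounded function against two densities. Second, the
divergence is the integral of the positive part of the difference between those
densities. Together, these reduce the theorem to the fact that
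$ab\le M\max(a,0)$ for all real $a$ and all $b\in[0,M]$.

\section{Background}
\label{sec:background}

Let $p_s$ and $p_t$ be the source and target distributions of a feature
$X\in\cX$ and a label $Y\in\cY$. Fix a representation $\phi:\cX\to\cZ$, a
prediction function $f:\cZ\to\cY$ and a loss $\ell$, all measurable. Put
$Z=\phi(X)$ and $h=f\circ\phi$. The \emph{target risk} is
\[
R_t(h)=\E_{p_t}[\ell(f(Z),Y)].
\]
We write $p$ and $q$ for the densities of $Z$ under $p_s$ and $p_t$. These may be
taken with respect to any common $\sigma$-finite measure on $\cZ$, and $\int$
denotes integration against that measure. Let $a_+=\max(a,0)$. The definitions
below are those of \citet{johansson2019}.

\subsection{Weights and support}

\begin{definition}
\label{def:support}
Given $\epsilon>0$, let
\[
w(z)=\begin{cases} q(z)/p(z) & \text{if } p(z)\ge\epsilon,\\
1 & \text{if } p(z)<\epsilon,\end{cases}
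\qquad
\delta(z)=\one[\,p(z)<\epsilon \text{ and } q(z)\ge p(z)\,].
\]
The \emph{weighted source risk} and the \emph{support sufficiency divergence}
are
\[
R_s^w(h)=\E_{p_s}[w(Z)\,\ell(f(Z),Y)],
\qquad
\dsupp=\E_q[\delta]-\E_p[\delta]=\int (q-p)\,\delta .
\]
\end{definition}

Since $0\le wp\le p+q$, the function $wp$ is integrable. Its integral need not
be one.

\subsection{Information loss}

\emph{Covariate shift} is the assumption that both domains have the same
conditional label distribution $p(y\mid x)$.

\begin{definition}
\label{def:eta}
For a domain $u\in\{s,t\}$, let
\[
\Delta_u(x)=\E_{p_u(y\mid\phi(x))}[\ell(h(x),y)]-\E_{p(y\mid x)}[\ell(h(x),y)].
\]
The \emph{excess target information loss} is
$\eta=\E_{p_t}[\Delta_t(X)-\Delta_s(X)]$.
\end{definition}

\section{Related work}

Bounding a change in expectation by a total variation distance is classical, and
appears in domain adaptation in \citet[Theorem~1]{bendavid2010}. Our pointwise
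inequality is the usual one behind such bounds.
\citet[Section~4.4]{bottou2013} control the bias of clipped importance sampling
by the probability mass that clipping removes.
\citet[Lemma~1]{johansson2018} compare the target with a reweighted source
through an integral probability metric, for normalized weights and common
support. \citet{dhouib2022} introduce one-sided discrepancies between measures
of unequal mass and relate them to total variation and reweighting. The idea of
comparing $q$ with $wp$ belongs to this line of work.

Conditioning the loss on the representation is also established practice, and
\citet{johansson2019} use the same conditional source loss as we do. For binary
classification, \citet[Section~2]{wu2019} decompose the target risk exactly, with
one term corresponding to $\eta$. \citet{wu2020} give an exact decomposition for
the source Bayes predictor under cross-entropy loss, using the Lebesgue
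decomposition of the target measure. They note that the theorem considered here
bounds their absolutely continuous and singular terms from above. To recover the
theorem from either decomposition, one must still introduce the threshold
$\epsilon$ and estimate the remainder.

The simplest complete proof of the theorem that we know of is the original one.
What we add is identity~\eqref{eq:key} below, which recognizes its divergence as
a one-sided total variation between $q$ and $wp$, and the resulting direct
argument. None of the results just cited is used in the proof.

\section{Scope of the bound}
\label{sec:scope}

Three points about the statement should be settled first.

\paragraph{Conditionals.}
The source determines $p_s(y\mid z)$ only up to a source-null set, whereas $\eta$
averages it under the target. We fix one version of each conditional distribution
throughout. The value of $\eta$ may depend on this choice, and we prove the bound
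for every choice.

\paragraph{Covariate shift.}
The terms involving $p(y\mid x)$ cancel in $\Delta_t-\Delta_s$. Thus $\eta$ makes
sense without covariate shift, with any fixed conditional distribution in place
of $p(y\mid x)$. The assumption helps to interpret $\eta$, but we will not need
it.

\paragraph{Sign of the loss.}
Losses are nonnegative. This is implicit in the original statement, whose default
loss is the zero-one loss and whose proof places the conditional loss in
$[0,M]$. The condition cannot be dropped.

\begin{example}
Let $\phi$ be the identity on $[0,2]$ and let $\epsilon=1/2$. Take
$(p,q)=(3/4,1)$ on $[0,1]$ and $(p,q)=(1/4,0)$ on $(1,2]$. Then $\delta=0$ and
$\int wp=5/4$. For the constant loss $\ell=-1$ we have $\eta=0$, and
\eqref{eq:main} below would read $-1\le-5/4$.
\end{example}

\section{A short proof of the support-based bound}

\begin{theorem}[{\citealp[Theorem~2]{johansson2019}}]
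\label{thm:main}
Let $h=f\circ\phi$ satisfy $0\le\ell(h(x),y)\le M$ for all $x\in\cX$ and
$y\in\cY$. Then, for every $\epsilon>0$,
\begin{equation}
\label{eq:main}
R_t(h)\le R_s^w(h)+M\,\dsupp+\eta .
\end{equation}
\end{theorem}

\begin{proof}
Let $L(z)=\E_{p_s(y\mid z)}[\ell(f(z),y)]$, so that $0\le L(Z)\le M$ in both
domains. Cancelling the common term in $\Delta_t-\Delta_s$ and using iterated
expectations given $Z$,
\begin{equation}
\label{eq:tower}
\eta=R_t(h)-\int qL,
\qquad
R_s^w(h)=\int wpL .
\end{equation}
By the definitions of $w$ and $\delta$,
\begin{equation}
\label{eq:key}
q-wp=(q-p)\,\one[p<\epsilon],
\qquad\text{so}\qquad
(q-wp)_+=(q-p)\,\delta .
\end{equation}
Therefore
\[
R_t(h)-\eta-R_s^w(h)=\int(q-wp)L\;\le\; M\int(q-wp)_+=M\,\dsupp .
\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original proof]
The full proof in \citet[Appendix~A.3]{johansson2019} has three stages. One lemma
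transfers the risk from $\cX$ to $\cZ$ by integrating over the fibers
$\phi^{-1}(z)$. A second identifies $\eta$ by expanding two further integrals
over fibers, adding and subtracting conditionals given $x$, and invoking
covariate shift. Finally, a source term is added and subtracted, and three
regions of $\cZ$ are treated separately.

Here the first stage is unnecessary, since $\ell(h(X),Y)$ and $\ell(f(Z),Y)$ are
the same random variable. The second reduces to the defining property of a
conditional distribution, once the common term is cancelled before integrating.
In particular, no measure on the fibers has to be specified. The third is
replaced by \eqref{eq:key}, which reaches the same estimate without splitting the
integral.
\end{remark}

\subsection{Tightness of the divergence term}

The proof contains a single inequality between integrals. We next show that every
instance of this inequality is itself a case of the theorem, and that equality
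can occur for any pair of densities.

\begin{proposition}
\label{prop:tight}
Fix densities $p,q$ and constants $\epsilon,M>0$. For every measurable
$g:\cZ\to[0,M]$ there is a covariate shift problem with these densities and with
loss in $[0,M]$ for which $\eta=0$ and $L=g$. For $g=M\delta$, equality holds in
\eqref{eq:main}.
\end{proposition}

\begin{proof}
Take $\cX=\cZ$, $\phi$ the identity, $\cY=\{0,1\}$, $f=0$ and
$\ell(y',y)=M\,\one[y'\ne y]$. In both domains, let $Y=1$ with probability
$g(x)/M$ given $X=x$, and use this version for all conditionals. Then
$\Delta_s=\Delta_t=0$ and $L=g$. If $g=M\delta$, then \eqref{eq:key} gives
$\int(q-wp)L=M\int(q-p)\delta$.
\end{proof}

Hence, for the weights $w$, the term $M\dsupp$ is the smallest function of
$(p,q,\epsilon,M)$ for which \eqref{eq:main} holds in all problems.

\subsection{Other weights and restricted losses}

Equation~\eqref{eq:tower} does not depend on the form of $w$, so other weights and
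other information about $L$ can be used in the same way.

\begin{corollary}
\label{cor:general}
In the setting of Theorem~\ref{thm:main}, let $v\ge0$ be measurable with
$\int vp<\infty$, and define $R_s^v$ as in Definition~\ref{def:support} with $v$
in place of $w$. Let $\cL$ be a class of functions integrable against $q$ and
$vp$, with $L\in\cL$. Then
\[
R_t(h)\le R_s^v(h)+\sup_{g\in\cL}\int(q-vp)\,g+\eta .
\]
\end{corollary}

\begin{proof}
As in \eqref{eq:tower}, $R_t(h)-\eta-R_s^v(h)=\int(q-vp)L$, and $L\in\cL$.
\end{proof}

\begin{remark}
For $v=w$, the first identity in \eqref{eq:key} shows that the supremum is at
most
\[
\sup_{g\in\cL}\,\bigl|\,\E_q[\one[p<\epsilon]\,g]-\E_p[\one[p<\epsilon]\,g]\,\bigr| .
\]
This is the integral probability metric version of the support sufficiency
divergence, so Corollary~\ref{cor:general} also proves Theorem~3 of
\citet{johansson2019}.
\end{remark}

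\section{Discussion}

The weights and the divergence in Theorem~\ref{thm:main} are defined separately,
but the first determines the second: once $w$ is chosen, the best possible
penalty is $M$ times the uncovered mass $\int(q-wp)_+$. Recognizing this shortens
the proof and explains the form of the indicator $\delta$.

The argument also shows why the theorem needs no condition on the representation.
By \eqref{eq:tower}, $\eta$ is exactly the error made by evaluating the target
risk with the source distribution of labels given $Z$. Our proof does not make
this error observable. Controlling it still requires target labels or further
assumptions on the problem.

\end{document}
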